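# A Worst-Case Cubic Law for Rounds of Retrieval in Task Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented adaptation represents a class by images fetched from a large database, using a few seed images as queries. Ming and Li (2024) bound the shift of this representation by $2\kappa^2$, where $\kappa$ is the radius of the class. We determine how far such a guarantee can be improved under exact top-$K$ search with adversarial distractors.

Consider a sub-Gaussian class on the $d$-dimensional sphere, with $n$ seeds and $B$ items retrieved in $R$ adaptive rounds. The database has $N\le e^d$ items, including $m\ge B$ samples of the class, and $N$ exceeds a fixed power of $dm$. For $B\ge R^4$, the optimal worst-case shift is, up to absolute constants,

$$
\frac{\kappa^2}{\,n+\min\Big\{B,\;R+R^3\frac{1+\log B}{\log N},\;\sqrt{\frac{nd}{\log N}}\Big\}}.
$$

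For $R\le B<R^4$, the formula holds within a factor $O(1+\log R)$. One round therefore improves on the seed average by at most a constant factor, while the value of further rounds can grow cubically. With an adversarial search error of order $\kappa\sqrt{\log(2B)/d}$, the growth is only linear.

## 1 Introduction

A contrastive vision-language model can be adapted to a new task by storing a cache of image features for each class (Zhang et al., 2022). When labeled images are scarce, the cache can be filled by similarity search in a web-scale database. The query is a class description (text-to-image, T2I) or a seed image (image-to-image, I2I).

Ming and Li (2024) explain the advantage of I2I retrieval through the *retrieval shift*, the cosine distance between the retrieved mean and the class mean. Modeling retrieval as uniform sampling from a cluster of radius $\kappa$, they bound the I2I shift by $2\kappa^2$. This bound does not decrease with more seeds or more retrieved images. In contrast, the average of $n$ seeds already has shift $O(\kappa^2/n)$. ***How small can the shift be made by any strategy that reaches the database through similarity search?***

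The answer depends on a resource that their pipeline fixes at one: the number of rounds. Distractors can outrank every true sample of the class. A learner must then reconstruct the class mean from the distractors, and it may need the answers from one round to reach the useful items in the next.

Our contributions follow. The lower bounds use the database-size conditions stated in the abstract.

- We prove a lower bound for every randomized procedure that sees seeds and search results. In the worst case, $R$ rounds are worth at most order $R+R^3(1+\log B)/\log N$ seeds, up to a constant factor in the shift (**Theorem 4.1**).
- We give a procedure that attains the full bound up to constants when $B\ge R^4$, and within $O(1+\log R)$ otherwise (**Theorem 4.2**).
- In high dimension, the cost of few rounds persists for weighted caches even when the queries are chosen with full knowledge of the class. In particular, no one-round I2I or T2I cache improves on the order $\kappa^2$ (**Theorem 4.3**).
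- We find the optimal rate for a range of adversarial search errors. In that range, the cubic term disappears (**Theorem 5.1**).

## 2 Task Adaptation with Multi-Round Retrieval

We describe the data (Section 2.1), the retrieval procedures (Section 2.2), and the role of the shift in adaptation (Section 2.3).

### 2.1 Preliminaries

Caches are built class by class, so we fix one class. Its features follow a distribution $P$ on the unit sphere of $\mathbb R^{d+1}$, with mean $M$ and prototype $\bar s=M/\|M\|$. The learner receives $n\ge1$ independent seeds from $P$, whose average is $y$. The database $\mathcal X$ is an unlabeled list of $N$ unit vectors.

### 2.2 Building the Cache in Rounds

**Queries.** A query consists of a vector $q$ and a depth $K\ge1$. It returns the $K$ items with the largest scores $\langle q,x\rangle$, with ties broken by their order in the list.

**Procedures.** An *$(R,B)$-procedure* submits at most $R$ batches of queries, whose depths total at most $B$. Each batch may depend on the seeds, earlier answers, the problem parameters and random coins. The output is any unit vector $\bar k$.

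We call $\bar k$ a *weighted cache* if it is a normalized convex combination of retrieved features. The averaged cache of Ming and Li has $R=1$ and equal weights.

### 2.3 Adaptation with the Cache

The shift of the output is

$$
\xi=1-\langle\bar k,\bar s\rangle=\tfrac12\|\bar k-\bar s\|^2 .
$$

Since it refers to the realized cache, it includes both the sampling error and the distribution shift in Theorem 4.1 of Ming and Li.

Across classes $c$, collect the unit text embeddings, outputs and prototypes in matrices $T,\bar K,\bar S$. Cross-entropy is 2-Lipschitz in the maximum norm. For nonnegative ensemble weights with $\alpha+\gamma=1$, the risk therefore satisfies

$$
\mathcal R(\alpha T+\gamma\bar K)-\mathcal R(\bar S)\le2\alpha\max_c\|t_c-\bar s_c\|+2\gamma\max_c\sqrt{2\xi_c}.
$$

## 3 A Closer Look at Retrieval Rounds

This section explains the two mechanisms informally. The proofs are in the appendix.

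### 3.1 Why Are Many Rounds Needed?

**A wall hides the class.** In coordinates tangent to the cluster, a fixed set of distractors can give every unit query a score of order $\sqrt{\log N/d}$. An item that correlates with the query only by chance scores about $\sqrt{\log B/d}$, so it is not returned.

**A chain opens one link at a time.** Let $v_1,\dots,v_{2R}$ be hidden orthonormal vectors. Store the signed links $\pm v_1,\pm(v_2-v_1),\pm(v_3-v_2),\dots$, normalized. Their convex hull contains a multiple of $\sum_jv_j$ with squared norm of order $R^{-3}$, and we place the class mean there.

Every link beyond the next one is orthogonal to the mean and to the directions already found. The wall hides these links, so $R$ rounds leave half of the mean unexplored.

**Damping gives the dependence on database size.** The plain chain does not use the full height of the wall. We instead subtract from $v_j$ an exponential moving average of its predecessors, with rate $\theta\asymp\sqrt{\log(2B)/\log N}$. The chain still opens one link per round, and its hull now holds a mean of squared norm about $1/(R+\theta^2R^3)$.

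### 3.2 How Do Parallel Queries Help?

**Residual queries correct the cache.** Querying the seed average minus the current cache retrieves an item that offsets the current error. This is the Frank–Wolfe method, and its error decreases like $1/R$.

**One batch supports many corrections.** The answers to Gaussian perturbations of a query can be reweighted to stand in for nearby queries (Carmon et al., 2023). We process a batch one answer at a time and begin a new round when the query has moved too far. Such a move also lowers a potential function, which pays for the extra round.

## 4 Theoretical Understanding

### 4.1 Problem Setup

Fix $0<\kappa\le2$ and integers $d\ge2$, $N\ge8$ and $1\le R\le B\le m\le N$. An *instance* consists of $P$ and a random database, independent of the seeds, with the following properties.

1. **Concentration.** The support of $P$ and all database items lie within distance $\kappa$ of $\bar s$, and $\|M\|\ge\frac12$.
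2. **Spread.** $\mathbb E_P\,e^{\langle q,x-M\rangle}\le e^{\kappa^2\|q\|^2/(2d)}$ for every $q$.
3. **Coverage.** The database contains $m$ independent draws from $P$, called *inliers*. The other items are unrestricted apart from property 1.

For small $\kappa$, the database plays the role of the retrieval cluster of Ming and Li. For $\kappa=2$, its distractors are arbitrary unit vectors. We analyze the top-$K$ rule of their method, in place of the uniform sampling assumed in their proofs.

**Assumption W (Web scale).** $(dm)^{C_0}\le N\le e^d$, for a sufficiently large absolute constant $C_0$.

Only the lower bounds need Assumption W. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Define

$$
n_{\rm eff}(L)=n+\min\Bigg\{\underbrace{B}_{\text{budget}},\ \underbrace{R+\frac{LR^3}{\log N}}_{\text{rounds}},\ \underbrace{\sqrt{\frac{nd}{\log N}}}_{\text{seed noise}}\Bigg\},
$$

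and put $L_+=1+\log B$ and $L_-=1+\frac12\log\max\{1,B/R^3\}$.

### 4.2 Main Results

**Theorem 4.1 (Limit of multi-round retrieval).** Under Assumption W, for every $(R,B)$-procedure there is an instance on which, with probability at least $2/3$,

$$
\xi\gtrsim\kappa^2/n_{\rm eff}(L_+).
$$

**Interpretations:** For $R=1$ we have $n_{\rm eff}(L_+)\le n+2$. No choice of one-round queries, budget or post-processing then beats the seed average by more than a constant factor in the worst case. This holds although the database contains $m$ true samples of the class.

**Theorem 4.2 (Benefit of multi-round retrieval).** There is an $(R,B)$-procedure such that on every instance, with probability at least $2/3$,

$$
\xi\lesssim\kappa^2/n_{\rm eff}(L_-).
$$

It uses only top-1 queries, and outputs either the normalized seed average or a weighted cache.

**Interpretations:** If $B\ge R^4$, then $L_-\ge L_+/8$ and the theorems match in all parameters. Otherwise $L_+/L_-\le1+4\log R$. The rounds term is linear until $R\asymp\sqrt{\log N/L_+}$ and cubic afterwards, until the budget or seed noise takes over.

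**Theorem 4.3 (Limit of informed queries).** Suppose Assumption W holds and $d\ge C_0R^3\log N$. Consider an $(R,B)$-procedure that is also given $P$ and must output a weighted cache. There is an instance on which, with probability at least $0.97$,

$$
\xi\gtrsim\frac{\kappa^2}{R+L_+R^3/\log N}.
$$

**Interpretations:** This theorem permits unlimited seeds and a text embedding equal to $\bar s$. At $R=1$ it gives $\xi\gtrsim\kappa^2$. Thus the order of the $2\kappa^2$ bound cannot be improved for one-round top-$K$ caches by better prompts, more seeds or reweighting.

## 5 Discussion of Design Choices

**Impact of approximate search.** Large databases usually have approximate indices. Call an index *$\delta$-approximate* if its $i$-th answer to $q$ scores at least the true $i$-th best score minus $\delta\kappa\|q\|$. Its choice among such answers may be adversarial and may depend on earlier queries.

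**Theorem 5.1 (Cost of approximate search).** Suppose Assumption W holds and

$$
\sqrt{32\log(20B)/d}\le\delta\le\sqrt{\log N/d}.
$$

For $\delta$-approximate indices, the conclusions of Theorems 4.1 and 4.2 both hold with $n_{\rm eff}$ replaced by

$$
n+\min\{R,\sqrt{nd/\log N}\}.
$$

In this range, one top-1 query per round is optimal up to constants.

**Impact of the number of seeds.** Once $n\ge d/\log N$, we have $n_{\rm eff}\le2n$. Retrieval can improve the worst-case rate only below this threshold.

**Impact of database size.** Once the database contains $B$ inliers, enlarging it does not improve the rate. It gives the distractors more room and delays the cubic regime.

**Scope.** The lower bounds concern the shift, and do not by themselves bound classification accuracy. The hard databases are adversarial and contain duplicates. We have not optimized $C_0$, so the results give no numerical prediction for a particular dataset. The factor $1+\log R$ for $B<R^4$ remains open.

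## 6 Related Works

**Retrieval and few-shot adaptation.** The shift and its $2\kappa^2$ bound are due to Ming and Li (2024). Bensaid et al. (2026) measure the value of a text prompt in labeled images, as we do for rounds. Zharkov et al. (2026) bound the number of retrieved keys needed to estimate attention. Black and So (2026) bound the number of queries needed to reconstruct a database.

**Learning from untrusted data.** Semi-verified learning combines a few trusted samples with a contaminated dataset that can be read in full (Charikar et al., 2017; Chen et al., 2025). Two terms of our rate have classical counterparts. The seed-noise term is the rate of convex aggregation (Tsybakov, 2003). The budget term is the sequential complexity of linear-oracle methods (Jaggi, 2013; Lan, 2013). Our main contribution is the rounds term and the matching bounds for all three together.

**Parallel optimization: algorithms.** Our procedure uses Gaussian smoothing (Duchi et al., 2012), ball acceleration (Bubeck et al., 2019; Carmon et al., 2020), and the reweighted estimator of Carmon et al. (2023). Chakrabarty et al. (2023) already combine these tools with a smoothing cost of order $\sqrt{\log N}$. The exponent in our upper bound comes from this line of work, whose parallel guarantees hide polylogarithmic factors.

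Our stopping rule removes those factors and gains a factor $\log B$ for large budgets. It is related to the damped updates of Carmon et al. (2022) and to gradient sliding (Lan, 2016).

**Parallel optimization: lower bounds.** Revealing one hidden direction per round goes back to Nemirovski (1994). Difference chains appear in Nesterov (2004), and we borrow the idea of a wall from Bubeck et al. (2019). The same exponent is known for ball oracles (Carmon et al., 2020) and for matrix-vector queries (Kornowski and Shamir, 2024; see also Karmarkar et al., 2026).

Those bounds concern different oracles, and their learners receive no samples of the solution. Our damped chain withstands seeds and randomized batches, and gives the sharp factor $\log N/\log B$.

## 7 Conclusion

For web-scale databases with adversarial distractors, we determined the optimal retrieval shift up to constants when $B\ge R^4$, and within $O(1+\log R)$ otherwise. The order $\kappa^2$ is the limit of one-round caches in high dimension. Further rounds overcome it, at a cubic rate under exact search and a linear rate under the search errors of Theorem 5.1.

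# Appendix

For a finite set $A$, write $h_A(q)=\max_{x\in A}\langle q,x\rangle$.

## A Lower Bounds

### A.1 Definitions and Assumptions

Let $\ell=\lfloor\frac14\log N\rfloor$. For large $C_0$, Assumption W gives

$$
\tfrac15\log N\le\ell\le d/4,\qquad\ell\ge256\log(20m),\qquad7dm^23^\ell\le N. \tag{1}
$$

Set $r_D=\sqrt{\ell/(8D)}$, $r=r_d$ and $\chi=\sqrt{32\log(20B)/d}$. By (1), $\chi\le r$.

**Definition A.1 (Wall).** For $\ell\le D\le d$, split the first $D$ coordinates of $\mathbb R^d$ into at most $2D/\ell$ blocks of size at most $\ell$. Choose a maximal 1-separated subset of the unit sphere of each block. Let $\mathcal W_D$ be their union, and write $\mathcal W=\mathcal W_d$.

By volume comparison, $|\mathcal W_D|\le d3^\ell$. Every unit vector in a block has inner product at least $\frac12$ with a chosen point. Applying this to the block of $q$ with the largest norm gives

$$
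h_{\mathcal W_D}(q)\ge r_D\|q\|\qquad(q\in\mathbb R^D). \tag{2}
$$

**Definition A.2 (Hard family).** A hard family is a random pair $(A,\mu)$, where $A$ is a list of at most $d3^\ell+4B$ unit vectors in $\mathbb R^d$ and

$$
\|\mu\|=\rho\le\tfrac12\ \text{ is deterministic},\qquad\mathbb E\mu=0,\qquad2\mu\in\operatorname{conv}A .
$$

Put $\kappa_0=\kappa/4$, and lift a unit vector $x$ to $(\sqrt{1-\kappa_0^2},\kappa_0x)$. The class distribution is the lift of the von Mises–Fisher law $P_\mu$ with mean $\mu$ (Lemma C.2). The database lists, in this order, the lifts of:

1. $B$ consecutive copies of each point of $\mathcal W$;
2. $B$ consecutive copies of each point of $A$;
3. $m$ independent draws from $P_\mu$.

By (1), there are at most $N$ items. We pad the front of the list with further copies of the first wall point.

**Remarks:** Each realization of $(A,\mu)$ defines an instance. All lifted points and $\bar s$ lie within $\sqrt2\kappa_0$ of the first basis vector, and $\|M\|\ge\sqrt3/2$. Lemma C.2 gives the spread condition.

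The first coordinate of a query does not affect the ranking, so we drop it. A query that is then zero returns the first wall point, and we consider only nonzero queries below.

The number $\|M\|\le1$ is determined by $\rho$ and $\kappa$. Let $\hat\mu$ be $\|M\|/\kappa_0$ times the last $d$ coordinates of $\bar k$. Then

$$
\xi\ge\tfrac12\kappa_0^2\|\hat\mu-\mu\|^2. \tag{3}
$$

We prove each probability bound for fixed coins and random $(A,\mu)$. Averaging over the coins and then choosing $(A,\mu)$ gives a single hard instance.

**Definition A.3 (Damped chain).** Let $2R\le d$ and $\theta\in[0,1]$. Draw a uniformly random orthonormal frame $v_1,\dots,v_{2R}$ in $\mathbb R^d$, and define

$$
a_1=v_1,\qquad a_{j+1}=(1-\theta)a_j+v_{j+1}-v_j,\qquad x_j=\frac{a_j}{\|a_j\|},\qquad\mu=\frac{\rho}{\sqrt{2R}}\sum_{j=1}^{2R}v_j .
$$

Let $A_t=\{\pm x_1,\dots,\pm x_t\}$ and $A=A_{2R}$.

### A.2 Main Results and Analysis

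We compare the true run of a procedure with a *reference run*. Its answers are computed from the queries, the round number, $\mathcal W$ and $A$, without using the inliers.

**Lemma A.4 (Inliers stay hidden).** With probability at least $0.99$, every query $q$ of a reference run gives every inlier a score strictly below $\max\{h_A(q),h_{\mathcal W}(q)\}$.

*Proof.* Given $(A,\mu)$, the queries are independent of the inliers. For one query and one inlier $X$, Lemma C.2 gives

$$
\Pr\big(\langle q,X-\mu\rangle\ge r\|q\|/2\big)\le e^{-dr^2/8}=e^{-\ell/64}.
$$

By (1), a union bound over at most $mB$ pairs gives probability at most $0.01$. Outside this event, (2) and $2\mu\in\operatorname{conv}A$ imply $\langle q,X\rangle<\frac12h_A(q)+\frac12h_{\mathcal W}(q)$. ∎

**Lemma A.5 (The chain covers the mean).** The norms $\|a_j\|$ are deterministic, nondecreasing and lie in $[1,\sqrt2]$. The chain is a hard family whenever

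$$
\rho^2\le\frac1{18R(1+\theta R)^2}. \tag{4}
$$

*Proof.* Induction gives

$$
a_j=v_j-\theta\sum_{i<j}(1-\theta)^{j-1-i}v_i,\qquad v_j=a_j+\theta\sum_{i<j}a_i .
$$

The first identity shows that $\|a_j\|^2=1+\theta^2\sum_{i=0}^{j-2}(1-\theta)^{2i}\le2$. The second gives

$$
\sum_jv_j=\sum_i\big(1+\theta(2R-i)\big)\|a_i\|\,x_i .
$$

These coefficients are nonnegative and total at most $3R(1+\theta R)$. Under (4), the coefficients of $2\mu$ therefore total at most 1. Since $0\in\operatorname{conv}A$, we get $2\mu\in\operatorname{conv}A$. The other requirements are immediate. ∎

For the chain, the reference run answers round $t$ exactly from the copies of $\mathcal W\cup A_t$.

**Lemma A.6 (One link per round).** With probability at least $0.99$, for every round $t$, every query $q$ in that round of the reference run, and every $j>t$,

$$
|\langle q,x_j\rangle|<(1-\theta)|\langle q,x_t\rangle|+\chi\|q\|. \tag{5}
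$$

This holds even if the procedure knows $\mu$. If $\theta=\chi/r$, the true and reference runs coincide with probability at least $0.98$.

*Proof.* The recursion gives

$$
a_j-(1-\theta)^{j-t}a_t=\sum_{i=t}^{j-1}(1-\theta)^{j-1-i}(v_{i+1}-v_i).
$$

Hence $x_j=\lambda x_t+\zeta$, where $\lambda=(1-\theta)^{j-t}\|a_t\|/\|a_j\|\in[0,1-\theta]$. The vector $\zeta$ has deterministic norm at most 2 and is orthogonal to $v_1,\dots,v_{t-1}$ and $\mu$.

Condition on these $t$ vectors and on the seeds. This fixes the queries of round $t$. The seeds depend on the frame only through $\mu$, so the conditional law of the frame is invariant under orthogonal maps fixing the $t$ vectors. Thus $\zeta$ is uniform on a sphere in a subspace of dimension $d-t\ge d/2$. By Lemma C.1,

$$
\Pr\big(|\langle q,\zeta\rangle|\ge\chi\|q\|\big)\le2e^{-d\chi^2/16}=\frac1{200B^2}.
$$

There are at most $2RB\le2B^2$ pairs $(q,j)$ over all rounds, which proves (5).

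If $\theta=\chi/r$, then (2) bounds the right side of (5) by $(1-\theta)h_{A_t}(q)+\theta h_{\mathcal W}(q)$. Together with Lemma A.4, this shows that every omitted item scores strictly below the best point of $\mathcal W\cup A_t$. That point has $B$ copies, so the runs coincide by induction on $t$. ∎

**Lemma A.7 (Information in the seeds).** Consider a hard family with $\rho^2\le D/(100nd)$, where $D\ge50$. Let $E$ be an event determined by $(A,\mu)$ and the seeds. Suppose that, whenever the seeds are replaced by fixed vectors, $E$ has probability at most $e^{-D/8}$ over $(A,\mu)$. Then $\Pr(E)\le\frac14$.

*Proof.* Let $\mu'$ be an independent copy of $\mu$. By convexity of relative entropy and Lemma C.2, the mutual information between $(A,\mu)$ and the seeds satisfies

$$
I\le n\,\mathbb E\,\mathrm{KL}(P_\mu\|P_{\mu'})\le\tfrac43nd\rho^2\le D/75 .
$$

Under the product of the marginals, $E$ has probability at most $e^{-D/8}$. Data processing gives $I\ge\Pr(E)D/8-\log2$. Thus $\Pr(E)\le8/75+8\log 2/50<1/4$. ∎

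**Proof of Theorem 4.1.** We construct three families. For each, let $E$ be the event that the reference run has $\|\hat\mu-\mu\|\le\rho/4$. We verify the hypothesis of Lemma A.7. Lemma A.4 or A.6, together with (3), then gives $\xi\ge\kappa_0^2\rho^2/32$ in the true run with probability at least $0.73$.

*(i) Rounds, when $R\le d/\log N$.* Take the chain with $\theta=\chi/r$ and

$$
\rho^2=\min\Big\{\frac1{100n},\frac1{18R(1+\theta R)^2}\Big\}.
$$

For fixed seeds, the reference output depends only on $v_1,\dots,v_R$. Given these vectors, $\mu$ is uniform on a sphere of radius $\rho/\sqrt2$ in an affine space of dimension at least $d/2$. By Lemma C.1, $E$ has probability at most $e^{-3d/16}$. Lemma A.7 applies with $D=d$. Since $\theta^2\lesssim L_+/\log N$,

$$
\rho^{-2}\lesssim n+R+L_+R^3/\log N .
$$

*(ii) Budget, when $B\le d/\log N$.* Take the chain with $\theta=0$ and $B$ in place of $R$. Set $\rho^{-2}=\max\{100n,18B\}$. Here the reference run answers every query from all of $\mathcal W\cup A$.

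Each answer consists of copies of one point: either the first best wall point, which the query determines, or some $\pm v_j$. There are at most $(4B+1)^B$ sequences of these alternatives.

Fix the seeds and one such sequence, and feed the prescribed answers to the procedure. Its output then depends on at most $B$ specified frame vectors. Conditioning on a set of $B$ frame vectors that includes them, as in (i), the output lies within $\rho/4$ of $\mu$ with probability at most $e^{-3d/16}$.

By (1), $B\log(4B+1)\le d/16$. A union bound over sequences therefore gives probability at most $e^{-d/8}$, and Lemma A.7 applies with $D=d$.

*(iii) Seed noise.* Let $D=\min\{d,\lceil\sqrt{\ell nd}\rceil\}\ge\ell$ and $A=\mathcal W_D$. Take $\mu$ uniform on the sphere of radius $\rho$ in $\mathbb R^D$, where

$$
\rho^2=\min\Big\{\frac{\ell}{32D},\frac D{100nd}\Big\}\ge\frac1{100}\min\Big\{\frac1n,\sqrt{\frac\ell{nd}}\Big\}.
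$$

By (2), $\operatorname{conv}A$ contains the ball of radius $r_D\ge2\rho$ in $\mathbb R^D$. The reference run answers from the deterministic set $\mathcal W\cup A$, so its output depends only on the seeds. For fixed seeds, Lemma C.1 bounds the probability of $E$ by $e^{-3D/8}$.

*Combining the families.* Let $Q$ be the minimum in $n_{\rm eff}(L_+)$. If $Q$ is the seed-noise term, or if $Q\ge d/\log N$, then $\sqrt{nd/\log N}\le n+Q$ and we use (iii). Otherwise $Q<d/\log N$ is the rounds term or the budget term, and we use (i) or (ii), respectively. In every case $\rho^{-2}\lesssim n+Q$. ∎

**Proof of Theorem 4.3.** Take the chain with $\theta=\chi/r$ and equality in (4). Knowing $P$ amounts to knowing $\mu$. By Lemma A.6, with probability at least $0.98$ all retrieved items come from $\mathcal W\cup A_R$.

The unit vector $v=R^{-1/2}\sum_{j>R}v_j$ is orthogonal to $A_R$ and satisfies $\langle v,\mu\rangle=\rho/\sqrt2$. It is uniform on the sphere, so Lemma C.1 gives $h_{\mathcal W}(v)\le2\sqrt{\log N/d}$ except with probability $1/N$. Since $\rho^{-2}\le72R^3$, this is at most $\rho/6$ for large $C_0$.

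Every convex combination of lifted points has norm in $[\sqrt3/2,1]$. Consequently every weighted cache satisfies

$$
\langle(0,v),\bar s-\bar k\rangle\ge\kappa_0\Big(\frac\rho{\sqrt2}-\frac2{\sqrt3}\cdot\frac\rho6\Big)\ge\frac{\kappa_0\rho}2 .
$$

Thus $\xi\ge\kappa_0^2\rho^2/8$, as required. ∎

**Proof of the lower bound in Theorem 5.1.** Exact answers are $\delta$-approximate, so family (iii) remains available. By the same case distinction, it remains to treat $R\le d/\log N$.

Use the chain with $\theta=0$ and $\rho^{-2}=\max\{100n,18R\}$. In round $t$, the index returns the reference answer from $\mathcal W\cup A_t$ if that answer is permitted, and the exact answer otherwise.

By (5) and Lemma A.4, with probability at least $0.98$ every lifted reference answer scores within $\kappa_0\chi\|q\|$ of the best item. Since $\chi\le\delta$, all these answers are permitted. The argument of (i) now gives $\xi\gtrsim\kappa^2/(n+R)$ with probability at least $0.73$. ∎

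## B Upper Bounds

### B.1 Problem Setup

Let $z^*$ be the Euclidean projection of $y$ onto $\operatorname{conv}\mathcal X$. We show that $z^*$ is close to $M$, and then approximate $z^*$ by retrieval.

**Lemma B.1 (Accuracy of the projection).**

$$
\mathbb E\|z^*-M\|^2\lesssim\kappa^2\Big(\frac1m+\sqrt{\frac{\log N}{nd}}\Big),\qquad\mathbb E\|y-z^*\|\le\frac\kappa{\sqrt n}+\frac\kappa{\sqrt m}.
$$

*Proof.* Let $M'\in\operatorname{conv}\mathcal X$ be the average of the inliers. Concentration gives $\mathbb E\|M'-M\|^2\le\kappa^2/m$ and $\mathbb E\|y-M\|^2\le\kappa^2/n$. The second claim follows from $\|y-z^*\|\le\|y-M'\|$.

The projection inequality gives $\|z^*-M'\|^2\le\langle y-M',z^*-M'\rangle$. Hence

$$
\tfrac12\|z^*-M'\|^2\le\max_{x\in\mathcal X}\langle y-M,x-M'\rangle+\tfrac12\|M-M'\|^2 .
$$

Given the database and its inliers, the maximum is over $N$ centered sub-Gaussian variables with variance proxy $4\kappa^4/(nd)$. Its expectation is at most $2\kappa^2\sqrt{2\log N/(nd)}$. ∎

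### B.2 Main Results and Analysis

The next lemma is the standard Frank–Wolfe argument, with search error included.

**Lemma B.2 (Sequential retrieval).** With a $\delta$-approximate index, $\delta\ge0$, a sequence of $R$ top-1 queries yields a convex combination $z$ of retrieved items with

$$
\|z-z^*\|^2\lesssim\kappa^2/R+\delta\kappa\|y-z^*\|+\delta^2\kappa^2 .
$$

*Proof.* Let $z_0$ be any retrieved item. Query $y-z_t$, receive $x_t$, and set $z_{t+1}=z_t+\beta_t(x_t-z_t)$ with $\beta_t=4/(t+4)$. The gap

$$
\Gamma_t=\tfrac12\|z_t-y\|^2-\tfrac12\|z^*-y\|^2
$$

is at least $\frac12\|z_t-z^*\|^2$. Expanding the square and using convexity gives

$$
\Gamma_{t+1}\le(1-\beta_t)\Gamma_t+\beta_t\delta\kappa\|y-z_t\|+2\beta_t^2\kappa^2 .
$$

Put $H=\delta\kappa\|y-z^*\|+\delta^2\kappa^2$. Since $\|y-z_t\|\le\|y-z^*\|+\sqrt{2\Gamma_t}$, we have $\delta\kappa\|y-z_t\|\le H+\Gamma_t/2$. Induction from $\Gamma_0\le2\kappa^2$ yields $\Gamma_t\le2H+32\kappa^2/(t+4)$. Take $t=R-1$. ∎

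**Lemma B.3 (Batched retrieval).** Let $X$ consist of at most $N$ points in the unit ball, and let $z^*$ be the point of minimum norm in $\operatorname{conv}X$. Let $1\le L\le\log N$ and $0<\varepsilon\le\frac14$. Exact top-1 queries yield a convex combination $\hat z$ of retrieved points with $\mathbb E\|\hat z-z^*\|^2\lesssim\varepsilon$, using

$$
\mathbb E[\text{rounds}]\lesssim\Big(\frac{\log N}{L\varepsilon}\Big)^{1/3},\qquad\mathbb E[\text{queries}]\lesssim\Big(\frac{\log N}{L\varepsilon}\Big)^{1/3}+\frac{e^L}\varepsilon .
$$

*Proof.* **Step 1: the objective.** Define

$$
f(u)=h_X(-u)+\tfrac12\|u\|^2+\tfrac12\|z^*\|^2 .
$$

We have $h_X(-u)\ge-\langle u,z^*\rangle$, with equality at $u=z^*$. Therefore

$$
f(u)\ge\tfrac12\|u-z^*\|^2,\qquad f(z^*)=0,\qquad f(0)\le\tfrac12 .
$$

Let $g$ be standard Gaussian and $\sigma=\varepsilon/\sqrt{2\log N}$. Define $F$ by replacing $h_X(-u)$ in $f$ with $\mathbb E\,h_X(-u+\sigma g)$. Jensen's inequality, subadditivity and $\mathbb E\,h_X(g)\le\sqrt{2\log N}$ give

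$$
f\le F\le f+\varepsilon .
$$

The function $F$ is 1-strongly convex. Writing $x(q)$ for the answer to $q$, one of its subgradients at $u$ is $u-\mathbb E\,x(-u+\sigma g)$.

**Step 2: one phase.** Suppose we have a point $z_0$ with $\mathbb Ef(z_0)\le26\varepsilon$. Set

$$
\tau=\Big(\frac{L\varepsilon}{\log N}\Big)^{1/3},\qquad b=\Big\lceil\frac{\tau e^L}\varepsilon\Big\rceil,\qquad\eta=\frac\tau b,\qquad T=\Big\lceil\frac{16}\eta\Big\rceil,\qquad\Lambda=\eta T .
$$

Then $\tau\le1$, $\eta\le\varepsilon e^{-L}\le\frac18$ and $16\le\Lambda\le17$.

Start from $z=p=z_0$. The phase takes exactly $T$ steps, grouped into rounds as follows.

1. Put $w=(1-\tau)z+\tau p$. Draw independent standard Gaussians $g_1,\dots,g_b$, and retrieve $x_i=x(-w+\sigma g_i)$ in one batch.
2. Set $S_0=0$. At step $i$, compute
$$
u_i=w-2\tau S_{i-1},\qquad\Delta_i=2\tau S_{i-1}/\sigma,\qquad\omega_i=e^{\langle\Delta_i,g_i\rangle-\|\Delta_i\|^2/2},
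$$
$$
G_i=u_i-\omega_ix_i,\qquad S_i=S_{i-1}+\eta G_i .
$$
3. Stop at the first index $I$ for which $I=b$, or $\|S_I\|^2\ge\varepsilon\tau/8$, or the phase has taken $T$ steps. Discard the unused answers.
4. With $S=S_I$, update $p^+=p-S$ and $z^+=z+\frac1b\sum_{i\le I}(u_i-z)$.

At every executed step, $\|\Delta_i\|^2\le\tau^3\log N/\varepsilon=L$. Given the earlier executed steps, $g_i$ is standard Gaussian. Write $\mathbb E_i$ for this conditional expectation. A Gaussian change of measure gives

$$
\mathbb E_i\omega_i=1,\qquad\mathbb E_i\omega_i^2\le e^L,\qquad\bar G_i:=\mathbb E_iG_i\in\partial F(u_i).
$$

Since $\|z^*-\omega_ix_i\|\le1+\omega_i$,

$$
\eta\,\mathbb E_i\|G_i\|^2\le2\eta\|u_i-z^*\|^2+8\eta e^L\le\tfrac14\|u_i-z^*\|^2+8\varepsilon . \tag{6}
$$

In particular, all iterates have finite second moments, by induction over the $T$ steps.

**Step 3: the potential.** Let $\Phi=F(z)+\frac12\|p-z^*\|^2\ge0$. Put $p_i=p-2S_{i-1}$, so that $u_i=(1-\tau)z+\tau p_i$.

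Apply convexity between $u_i$ and $z$, and strong convexity between $u_i$ and $z^*$. Combine the inequalities with weights $1-\tau$ and $\tau$. Since $F(z^*)\le\varepsilon$,

$$
F(u_i)-F(z)\le\tau\Big[\varepsilon-F(z)+\langle\bar G_i,p_i-z^*\rangle-\tfrac12\|u_i-z^*\|^2\Big].
$$

Convexity also gives $F(z^+)-F(z)\le\frac1b\sum_{i\le I}(F(u_i)-F(z))$. Expanding $\|S_i\|^2$ and telescoping yields

$$
\eta\sum_{i\le I}\langle G_i,p_i-z^*\rangle=\tfrac12\|p-z^*\|^2-\tfrac12\|p^+-z^*\|^2-\tfrac12\|S\|^2+\eta^2\sum_{i\le I}\|G_i\|^2 .
$$

Together these give

$$
\Phi^+-\Phi\le-\tfrac12\|S\|^2+\eta\sum_{i\le I}\Big[\varepsilon-F(z)-\tfrac12\|u_i-z^*\|^2+\eta\|G_i\|^2+\langle\bar G_i-G_i,p_i-z^*\rangle\Big].
$$

The last term in the bracket has conditional mean zero.

Let $\bar z$ and $\bar u$ be the averages, over all $T$ steps, of the current $z$ and of $u_i$. Initially $\mathbb E\Phi\le2\mathbb Ef(z_0)+\varepsilon\le53\varepsilon$. Summing over the phase and using (6) and Jensen's inequality gives

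$$
\mathbb E\Big[\Phi_{\rm end}+\Lambda F(\bar z)+\frac\Lambda4\|\bar u-z^*\|^2+\frac12\sum_{\text{rounds}}\|S\|^2\Big]\le(53+9\Lambda)\varepsilon\le206\varepsilon . \tag{7}
$$

All terms on the left are nonnegative. In particular, $\mathbb Ef(\bar z)\le13\varepsilon$.

**Step 4: the cost.** At most $T/b\le17/\tau$ rounds end with $I=b$. By (7), the expected number ending with $\|S\|^2\ge\varepsilon\tau/8$ is at most $3296/\tau$. Only the last round can end in another way. The phase thus uses $O(1/\tau)$ rounds and $O(b/\tau)=O(1/\tau+e^L/\varepsilon)$ queries in expectation.

**Step 5: the cache.** With sums over all $T$ steps, define

$$
\hat z=\frac{\sum\omega_ix_i}{\sum\omega_i},\qquad\bar\omega=\frac1T\sum\omega_i .
$$

Since $\eta\sum G_i=z_0-p_{\rm end}$, we have $\bar\omega\hat z=\bar u-(z_0-p_{\rm end})/\Lambda$. By (7) and the assumption on $z_0$, it follows that $\mathbb E\|\bar\omega\hat z-z^*\|^2\lesssim\varepsilon$.

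The variables $\omega_i-1$ are martingale differences, so $\mathbb E(\bar\omega-1)^2\le e^L/T\le\varepsilon$. As $\|\hat z\|\le1$, we obtain $\mathbb E\|\hat z-z^*\|^2\lesssim\varepsilon$.

**Step 6: restarts.** Run phases with accuracies $2^j\varepsilon,2^{j-1}\varepsilon,\dots,\varepsilon$, where $2^j\varepsilon\in(\frac18,\frac14]$. Start the first at $0$, and each later one at the preceding $\bar z$. The hypothesis of Step 2 holds at first because $f(0)\le\frac12$, and afterwards by Step 3. The costs form geometric sums dominated by the last phase. Return that phase's $\hat z$. ∎

**Remarks:** The factor 2 in the definition of $u_i$ produces the term $-\frac12\|S\|^2$. This term pays for rounds that end early, so no line search is needed and no logarithm is lost.

**Proof of Theorem 4.2.** The set $X=(\mathcal X-y)/(2\kappa)$ lies in the unit ball and has the same rankings as $\mathcal X$. The minimum-norm point of its hull corresponds to the projection $z^*$ of Section B.1.

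Take $L=L_-$, which is at most $\log N$, and

$$
\varepsilon=C_1\Big(\frac{e^L}B+\frac{\log N}{LR^3}\Big)
$$

for a large absolute constant $C_1$. If $\varepsilon>\frac14$, any retrieved item is within squared distance $O(\kappa^2\varepsilon)$ of $z^*$.

Otherwise apply Lemma B.3, stopping with any retrieved item if the next batch would exceed $R$ rounds or $B$ queries. Since $R\le B$, the expected costs of the unstopped algorithm are at most $R/100$ and $B/100$. By Markov's inequality, with probability at least $0.9$ it finishes within both limits and gives $\|z-z^*\|^2\lesssim\kappa^2\varepsilon$ in the original coordinates.

If $B\le R^3$, then $e^L/B=e/B$. If $B=tR^3$ with $t>1$, then $L\le\sqrt t$ and $e^L/B=e/(\sqrt tR^3)\le e/(LR^3)$. In both cases

$$
\varepsilon\lesssim\frac1B+\frac{\log N}{LR^3}.
$$

Use whichever of this procedure and Lemma B.2, with $\delta=0$, has the better guarantee. Combining it with Lemma B.1 and $R\le B\le m$ gives, with probability at least $2/3$,

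$$
\|z-M\|^2\lesssim\frac{\kappa^2}{\min\{B,\;R+L_-R^3/\log N,\;\sqrt{nd/\log N}\}} .
$$

If $n$ exceeds this denominator, use $z=y$ instead, for which $\mathbb E\|z-M\|^2\le\kappa^2/n$.

Output $\bar k=z/\|z\|$. Then $\|\bar k-\bar s\|\le2\|z-M\|/\|M\|$, so $\xi\le8\|z-M\|^2$. If $z=0$, the last bound holds for any unit output. ∎

**Proof of the upper bound in Theorem 5.1.** If $n\ge\min\{R,\sqrt{nd/\log N}\}$, use the seed average. Otherwise $n<d/\log N$, so $\delta\le n^{-1/2}$ and

$$
\delta^2\le\frac{\delta}{\sqrt n}\le\sqrt{\frac{\log N}{nd}}.
$$

Also $m\ge R>n$. Lemmas B.1 and B.2 therefore give

$$
\mathbb E\|z-M\|^2\lesssim\kappa^2\Big(\frac1R+\sqrt{\frac{\log N}{nd}}\Big).
$$

Apply Markov's inequality and normalize as above. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Spherical caps).** Let $U$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge2$. For every unit vector $v$ and $t\ge0$,

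$$
\Pr(\langle U,v\rangle\ge t)\le e^{-Dt^2/2}.
$$

Moreover, every ball of radius $\frac12$ has probability at most $e^{-3D/8}$.

*Proof.* The first statement is Lemma 2.2 of Ball (1997). If $\|U-a\|\le\frac12$, then $a\ne0$ and

$$
\Big\langle U,\frac a{\|a\|}\Big\rangle\ge\frac{3/4+\|a\|^2}{2\|a\|}\ge\frac{\sqrt3}2 .
$$

The second statement follows from the first. ∎

**Lemma C.2 (von Mises–Fisher laws).** For $\mu\in\mathbb R^d$ with $\|\mu\|\le\frac12$, there is a law $P_\mu$ on the unit sphere with mean $\mu$ such that

$$
\mathbb E\,e^{\langle q,X-\mu\rangle}\le e^{\|q\|^2/(2d)}\quad\text{for all }q .
$$

If $\|\mu'\|=\|\mu\|$, then $\mathrm{KL}(P_\mu\|P_{\mu'})\le\frac43d\,\langle\mu-\mu',\mu\rangle$.

*Proof.* Let $U$ be uniform on the sphere and $\psi(t)=\log\mathbb E\,e^{\langle t,U\rangle}$. The product formula for Bessel functions (Watson, 1944, §15.41) gives

$$
\psi(t)=\sum_{i\ge1}\log\big(1+\|t\|^2/j_i^2\big),
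$$

where the $j_i$ are the positive zeros of $J_{d/2-1}$. Comparing second-order terms gives $\sum_i2/j_i^2=1/d$. With $\varphi(t)=\sum_i2/(j_i^2+\|t\|^2)$, differentiation yields

$$
\nabla\psi(t)=\varphi(t)\,t,\qquad\nabla^2\psi(t)\preceq\varphi(t)I\preceq I/d .
$$

The density $e^{\langle t,x\rangle-\psi(t)}$ has mean $\nabla\psi(t)$, whose norm increases continuously from 0 to 1 along each ray. Choose $t$ so that this mean is $\mu$. The Hessian bound gives the sub-Gaussian inequality.

The covariance $\nabla^2\psi(t)$ has trace $1-\|\mu\|^2\ge\frac34$, so $1/\varphi(t)\le\frac43d$. Means of equal norm have parameters of equal norm. Hence

$$
\mathrm{KL}(P_\mu\|P_{\mu'})=\langle t-t',\mu\rangle=\frac{\langle\mu-\mu',\mu\rangle}{\varphi(t)}\le\tfrac43d\,\langle\mu-\mu',\mu\rangle .\qquad∎
$$
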